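# Traps and Self-Healing: Runtime of the (1+1) EA Controlled by Undiscounted Greedy Q-learning on OneMax+ZeroMax

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimization problem may come with extra objectives, some of which are harmful. In the EA+RL method, a reinforcement learning agent decides which objective an evolutionary algorithm uses. Antipov, Buzdalov and Doerr bounded the expected running time of the (1+1) EA with greedy Q-learning on OneMax+ZeroMax by $3.12eN\ln N$, provided that the discount factor satisfies $\gamma<1/(N-1)$. Their experiments suggested that $\gamma=1$ makes no difference, because the agent repairs its wrong decisions.

We analyse their algorithm for $\gamma=1$ and any fixed learning rate in $(0,1)$. We show that the agent can build traps for itself, which changes the distribution of the running time $T$. For $N^2\le t\le\exp(cN\ln N)$, with a constant $c>0$, we prove that
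$$\Pr[T\ge t]=\exp\big(-(\ln t)^{2-o(1)}\big),$$
whereas the tail is exponential for $\gamma<1/(N-1)$. We also prove the conjectured self-healing. The expected number of false queries is $\Theta(N)$, and $E[T]=\frac{2e-1}{e-1}\,eN\ln N+O(N)$.

## 1 Introduction

Extra objectives can speed up the optimization of a target objective, but they can also lead the search away from its optimum. The EA+RL method [4] leaves the choice of the objective to a learning agent, which is rewarded for progress in the target objective. OneMax+ZeroMax is the basic test of whether such an agent learns to ignore a harmful objective.

### 1.1 Known Results on EA+RL

With randomized local search as the optimizer, greedy Q-learning solves OneMax+ZeroMax in expected time $\Theta(N\log N)$ [3]. Later work considered random exploration [2] and variants that preserve the best solution [9]. A weight-based learning mechanism for selecting mutation operators was recently analysed in [8].

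The closest work is that of Antipov, Buzdalov and Doerr [1], who use the (1+1) EA as the optimizer. Their learning lemma states that, for $\gamma<1/(N-1)$, a state that has been left once selects OneMax from then on. From it they derive the bound $3.12eN\ln N$. For comparison, the (1+1) EA alone needs $eN\ln N+O(N)$ iterations in expectation (see [6]).

For $\gamma=1$ the learning lemma fails. The experiments in [1] show *false queries*, that is, iterations in which the agent strictly prefers ZeroMax. The authors observed about linearly many of them and no visible effect on the running time. They suggested that the algorithm "self-heals" and left the proof open. We know of no earlier polynomial bound for this case.

### 1.2 Results for the Undiscounted Case

We determine how far the conclusions of [1] extend to $\gamma=1$, for a fixed learning rate in $(0,1)$.

- **The exponential tail is lost.** For $N^2\le t\le\exp(cN\ln N)$, the probability that $T\ge t$ lies between $\exp(-C\ln^2t/\ln\ln t)$ and $\exp(-c\ln^2t/(\ln\ln t)^3)$ (Theorem 1).
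- **False queries are few, but they cluster.** Their expected number is $\Theta(N)$. Yet with probability $1-o(1)$, the largest number of ZeroMax moves out of a single state is $\exp((\ln N)^{1/2+o(1)})$ (Theorem 2). Under the learning lemma it is at most one.
- **The bound on the expectation survives.** The exact constant is $\frac{2e-1}{e-1}\approx2.58$ in place of $3.12$ (Theorem 3).

The lower bounds come from an explicit trap. The upper bounds show that deep traps cannot be built much more cheaply.

Some of our tools have known ancestors. The potential in Section 6.1 follows the usual construction for one-dimensional random walks in random environment [7, 11]. Quadratic potentials for temporal-difference updates along arbitrary trajectories appear in [10]. Self-built traps occur for other self-interacting walks in [5].

## 2 Analyzed Problem and Algorithm

OneMax counts the ones and ZeroMax the zeros of a bit string of length $N$. The *state* is the OneMax value of the current string. As in [1], the run starts from the all-zero string with an all-zero table $Q$. An iteration in state $s$ consists of three steps.

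1. Choose $i\in\{0,1\}$ maximizing $Q(s,i)$, breaking ties uniformly at random. Action 1 is OneMax and action 0 is ZeroMax.
2. Flip each bit independently with probability $1/N$. Accept the result unless it is worse in the chosen objective. Let $s'$ be the new state.
3. Set $Q(s,i)\leftarrow(1-\alpha)Q(s,i)+\alpha\big(s'-s+\gamma\max_jQ(s',j)\big)$.

The running time $T$ is the number of iterations until state $N$ is reached.

Unless stated otherwise, $\gamma=1$, the learning rate $\alpha\in(0,1)$ is fixed, and $N$ is sufficiently large. The positive constants $c,C$ and all implied constants depend only on $\alpha$. They may change from one occurrence to the next.

An iteration that changes the state is a *move*. It is a *rise* if the state increases and a *fall* otherwise. A *record* is a state that exceeds all earlier states when it is first reached; state 0 is a record.

## 3 Learning Lemma without Discounting

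A state $s$ is *learned* if $Q(s,1)>Q(s,0)$, *neutral* if the two values are equal, and *wrong* otherwise. Neutral and wrong states are *unlearned*. A false query is an iteration in a wrong state. Put
$$U(s)=\max_iQ(s,i),\qquad V(s)=s+U(s).$$

**Lemma 1.** *The following hold throughout the run.*

*(a) A learned state has $Q(s,0)\le0\le Q(s,1)$ and stays learned. An unlearned state has $Q(s,1)=0\le Q(s,0)$. In particular, $V(s)\ge s$.*

*(b) Only moves change $Q$. For a move $s\to s'$, let $\tilde V=(1-\alpha)V(s)+\alpha V(s')$. The move replaces $V(s)$ by $\max\{s,\tilde V\}$ and changes no other value of $V$. An unlearned $s$ becomes learned exactly when the move is a rise or $\tilde V<s$.*

*(c) If $m$ is the largest state visited so far, then $V(z)<m$ for $z<m$ and $V(z)=z$ for $z\ge m$. A record is learned once it has been left.*

*Proof.* We use induction over the iterations. The selected entry of $Q$ equals $U(s)$, so its new value is $\tilde V-s$. If $s'=s$, this is its old value. A rise uses action 1 and makes $Q(s,1)$ positive, while $Q(s,0)\le0$. A fall uses action 0 in an unlearned state, so $Q(s,1)$ remains 0 and $Q(s,0)$ becomes $\tilde V-s$. This proves (a) and (b).

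For (c), a move from $z<m$ to $z'$ gives $\tilde V<\max\{m,z'\}$, because $\alpha<1$. A rise from $m$ to $z'$ gives $\tilde V<z'$. A fall from $m$ gives $\tilde V<m$, so it makes $m$ learned and leaves $V(m)=m$. □

We call a fall with $\tilde V<s$ a *correction*. Every state is corrected at most once.

## 4 Transition Probabilities

Let $P^{s,r}$ be the probability that mutation turns a string with $s$ ones into a string with $r$ ones. Put $q=(1-1/N)^N\ge1/4$. For $j\ge1$,
$$P^{s,s+j}=q\sum_{k\ge0}\binom{N-s}{j+k}\binom sk(N-1)^{-j-2k},\qquad P^{s,s-j}=P^{N-s,N-s+j}.\tag{1}$$
Let $S^{s,r}$ be the term with $k=0$. Theorem 1 of [1] states that $S^{s,r}\le P^{s,r}\le\frac87S^{s,r}$ for $r\ne s$.

**Lemma 2.** *Whenever the states involved exist, the following hold.*

*(a) $P^{s,r+1}\le\frac{N-r}{(r-s+1)(N-1)}P^{s,r}$ for $r>s$, and $P^{s,r-1}\le\frac{r}{(s-r+1)(N-1)}P^{s,r}$ for $r<s$.*

*(b) $P^{s,s+j}\ge\frac14\big(\frac{N-s}{jN}\big)^j$ and $P^{s,s-j}\ge\frac14\big(\frac s{jN}\big)^j$ for $j\ge1$.*

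*(c) $P^{x,z}P^{z,y}\ge\frac15\binom{x-y}{x-z}P^{x,y}$ for $x>z>y$.*

*(d) For $s\le m<N$, the law $P^{s,\cdot}$ conditioned on exceeding $m$ is stochastically dominated by the law $P^{m,\cdot}$ conditioned on exceeding $m$.*

*Proof.* Part (a) follows by comparing the sums (1) term by term. Part (b) follows from $P\ge S$ and $\binom nj\ge(n/j)^j$. Part (c) follows from $S^{x,z}S^{z,y}=q\binom{x-y}{x-z}S^{x,y}$ and $\frac14\cdot\frac78>\frac15$.

For (d), take two parents with $s$ and $s+1$ ones that differ in one bit. Let $a_j$ be the probability that the other $N-1$ bits yield $j$ ones. This is the law of a sum of independent Bernoulli variables, so it is log-concave and $a_{j-1}/a_j$ is nondecreasing. Hence
$$\frac{P^{s+1,j}}{P^{s,j}}=\frac{a_j+(N-1)a_{j-1}}{(N-1)a_j+a_{j-1}}$$
is nondecreasing in $j$. This likelihood ratio order is transitive, survives conditioning, and implies stochastic domination. □

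Given the past, the next move from $s$ goes to an allowed state $r$ with probability $P^{s,r}/Z$, where $Z\le1$ is the sum of $P^{s,r}$ over the allowed states. These are the states above $s$ if $s$ is learned, those below $s$ if it is wrong, and both if it is neutral. In the neutral case $Z\ge1/4$ by Lemma 2(b).

Given the sequence of moves, the waiting times for the moves are independent and geometric. Their means are at most
$$\frac{4N}{N-s}\ \text{ (learned)},\qquad\frac{4N}s\ \text{ (wrong)},\qquad8\ \text{ (neutral)}.\tag{2}$$

Lemma 2(a) has two further consequences. First, given its direction, a move satisfies
$$\Pr[\text{length}\ge j]\le2/j!.\tag{3}$$
Second, a rise from below $r$, conditioned on ending at $r$ or higher, satisfies
$$\Pr[\text{end}>r]\le\frac{N-r}{2(N-1)},\qquad\Pr[\text{end}\ge r+j]\le2^{-j}.\tag{4}$$
In particular, a state $r$ fails to be a record with probability at most $\min\{1/2,(N-r)/N\}$.

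## 5 Construction of a Trap

The trap consists of $L$ learned states directly below $L$ wrong states. All their values $V$ lie above the trap, so moves inside it cannot correct any state.

**Lemma 3.** *Let $A=\lceil2/\alpha^2\rceil$ and $L\ge4$. Suppose that the algorithm has just reached, for the first time, a record $b$ with $N/4\le b\le3N/4-(A+2)L$. Whatever the past, the following happens with probability at least $\exp(-CL^2\ln L)$.*

*The algorithm makes $5L$ prescribed moves below $b+(A+2)L$ and then $L!/2$ moves inside $I=[b,b+2L)$. At least $\lfloor L!/(4L)\rfloor$ of the latter moves are falls from wrong states.*

*Proof.* Define
$$x_j=b+j,\quad y_j=b+L+j\quad(0\le j<L),\qquad z_j=b+AL+j\quad(0\le j<2L).$$
These states are distinct, since $A\ge3$, and none of them has been left yet. For $j=0,\dots,L-1$, prescribe the moves
$$x_j\to z_{2j}\to y_j\to x_j\to z_{2j+1}\to x_{j+1},$$
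where $x_L$ means $x_0$.

Every prescribed fall starts in a state that has never been left, and so does the first rise from $x_j$. The second rise from $x_j$ starts in a learned state. Thus all the moves are allowed. They start in $[N/4,3N/4]$ and have length at most $(A+2)L$. By Lemma 2(b), the whole sequence has probability at least $\exp(-CL^2\ln L)$.

After each of its two rises, $x_j$ is learned and $V(x_j)\ge b+\alpha AL$. The fall from $y_j$ therefore gives $V(y_j)\ge b+\alpha^2AL\ge b+2L>y_j$, which makes $y_j$ wrong. At the end, $V\ge b+2L$ on all of $I$.

A move inside $I$ replaces one of these values by an average of two of them. So the inequality persists, and every $y_j$ stays wrong. Leaving $I$ requires a rise from some $x_j$ or a fall from some $y_j$ of length at least $L+1$. By (3), each move does this with probability at most $2/(L+1)!$. Hence the next $L!/2$ moves stay in $I$ with probability at least $1/2$. Any $2L$ consecutive moves inside $I$ include a fall. □

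## 6 Drift Analysis

For a record $m<N$, *phase $m$* consists of the moves from the first arrival at $m$ up to and including the first move to a state above $m$. Let $J_m$ be the number of these moves, and let $m-B_m$ be the lowest state of the phase. If $m$ is not a record, put $J_m=B_m=0$.

We first bound the depth $B_m$. We then bound the sum of the values $U$ near $m$, and finally the length $J_m$.

### 6.1 Depth of a Phase

**Lemma 4.** *For all $m<N$ and $K\ge1$, $\Pr[B_m\ge K]\le Ce^{-cK}$.*

*Proof.* We may assume that $K$ is an integer with $K\le m$. Let $0=r_0<r_1<\cdots$ be the records. Let $p_i$ be the probability that a rise from $r_i$ ends at $r_{i+1}$ or higher, viewed as a function of these two states. Put
$$\rho_i=\frac{(e-2)\,r_i}{(N-1)\,p_i}.$$

*Step 1: a potential for given records.* Condition on the past at the first arrival at $m=r_k$. Define $\Delta_{k-1}=1$ and $\Delta_{i-1}=\Delta_i/\rho_i$ for $1\le i<k$. Let $b_i=\Delta_i+\dots+\Delta_{k-1}$, with $b_k=0$. For $i<k$ set
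$$\Phi(r_i)=b_i-p_i\Delta_i,\qquad\Phi(s)=b_i\quad(r_i<s<r_{i+1}),$$
and set $\Phi=0$ from $m$ upwards. Then $\Phi(s)\le b_i$ for $s\ge r_i$, and $\Phi(s)\ge b_i$ for $s<r_i$. So no rise from a non-record increases $\Phi$, and a rise from $r_i$ does not increase it in expectation.

We claim that a fall from $s\in(r_i,m]$, conditioned on ending at $r_i$ or lower, ends with expected potential at most $b_i$. This is clear for $i=0$. For $i\ge1$, induction shows that the expected potential, given an end below $r_i$, is at most $b_{i-1}$. By Lemma 2(a), the odds of ending below $r_i$ against ending at $r_i$ are at most
$$\sum_{h\ge1}\frac{(r_i/(N-1))^h}{(h+1)!}\le\frac{(e-2)r_i}{N-1}=\rho_ip_i.$$
Ending at $r_i$ gives $b_i-p_i\Delta_i$, and ending lower gives at most $b_i+\Delta_{i-1}$ on average. Since $\rho_ip_i\Delta_{i-1}=p_i\Delta_i$, the claim follows.

The records below $m$ are learned and never fall. Thus, after the first move of the phase, $\Phi$ has expectation at most $b_{k-1}=1$. It is a nonnegative supermartingale until a state at least $m$ is reached. The phase cannot go below $m$ after that, because $m$ is then learned.

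Let $r_j$ be the first record above $m-K$. If $j<k$, every state up to $m-K$ has potential at least $\Delta_j$. By optional stopping, the conditional probability of $B_m\ge K$ is at most
$$\min\{1,\Pi\}\le\Pi^{1/8},\qquad\text{where }\Pi=\rho_{j+1}\cdots\rho_{k-1}.\tag{5}$$
An empty product equals 1, so (5) also holds for $j=k$.

*Step 2: the law of the ratios.* Condition on the past at the first arrival at $r_i<N$, and put $p=\frac{N-1-r_i}{2(N-1)}$. By Lemma 2(d), $r_{i+1}$ is stochastically dominated by the end of a rise from $r_i$. Hence $\Pr[p_i\le u]\le u$ for $u\in[0,1]$. By (4), also $\Pr[p_i<1]\le p$. Therefore
$$E[p_i^{-1/8}]\le1-p+\int_0^pu^{-1/8}\,du=1-p+\tfrac87p^{7/8}\le1+\tfrac p4+0.03.$$
The last step is the weighted AM–GM inequality $\frac87p^{7/8}\le\frac54p+\frac17(\frac45)^7$.

We have $(r_i/(N-1))^{1/8}=(1-2p)^{1/8}\le e^{-p/4}$ and $(e-2)^{1/8}<e^{-0.04}$. It follows that $E[\rho_i^{1/8}]\le e^{-0.01}$.

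Moreover, $E[\rho_i^{1/4}]\le4/3$, and $r_{i+1}-r_i$ has a geometric tail by (4). The Cauchy–Schwarz inequality then shows that $E[\rho_i^{1/8}(e^{\eta(r_{i+1}-r_i)}-1)]$ tends to 0 uniformly as $\eta\to0$. So for some absolute constant $\eta>0$,
$$E\big[\rho_i^{1/8}e^{\eta(r_{i+1}-r_i)}\big]\le1.\tag{6}$$

*Step 3: averaging over the records.* By (4), the probability that $r_j>m-3K/4$ or $r_{j+1}-r_j>K/4$ is at most $C2^{-K/4}$. Outside this event $r_{j+1}\le m-K/2$. If, in addition, $m$ is a record, then
$$\Pi^{1/8}\le e^{-\eta K/2}\prod_{i>j,\ r_i<m}\rho_i^{1/8}e^{\eta(r_{i+1}-r_i)}.$$
Whether the index $i$ occurs in this product is known when $r_i$ is reached. By (6), the product has expectation at most 1. Together with (5), this proves the lemma. □

### 6.2 Number of Steep Moves

In this subsection and the next, fix $m<N$ and an integer $K\ge2$. Put $v=m-K$, which may be negative, and define
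$$W(z)=\max\{V(z),v\},\qquad M=\sum_{z=\max\{v,0\}}^mU(z).$$
We consider the run from its start, but only the moves before the first move to a state above $m$. Such a move $s\to s'$ is *steep* if $|W(s)-W(s')|\ge1$ just before it.

**Lemma 5.** *There are at most $D=2K^3/(\alpha(1-\alpha))$ steep moves. Moreover, at every time considered,*
$$M\le\alpha K+\alpha\sum\big(x-W(y)\big).\tag{7}$$
*The sum runs over the past corrections $x\to y$ with $x>v$, and $W(y)$ is taken at the time of the correction.*

*Proof.* Let $\varphi_1(u)=\max\{u-v,0\}$ and $\varphi_2=\varphi_1^2$. With $s$ the current state, define
$$H_k=\sum_z\big(\varphi_k(V(z))-\varphi_k(z)\big)-\alpha\varphi_k(V(s)),\qquad k=1,2.$$
Initially $H_k\le0$. All terms of the sum are nonnegative and $V(s)\le m$. Hence $H_2\ge-\alpha K^2$ and $M\le H_1+\alpha K$ at all times.

By Lemma 1(b), a move $s\to s'$ changes $H_k$ by
$$\varphi_k(\max\{s,\tilde V\})-(1-\alpha)\varphi_k(W(s))-\alpha\varphi_k(W(s')).\tag{8}$$

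Suppose first that the move is not a correction. Then $\max\{s,\tilde V\}=\tilde V\le(1-\alpha)W(s)+\alpha W(s')$. So $H_1$ does not increase, and $H_2$ decreases by at least $\alpha(1-\alpha)(W(s)-W(s'))^2$.

For a correction, the first term of (8) is $\varphi_k(s)$. The bound on the change of $H_2$ is then worse by at most $\varphi_2(s)$. These losses total at most $K^3$, because each state is corrected at most once. Hence the number of steep moves is at most $(K^3+\alpha K^2)/(\alpha(1-\alpha))\le D$.

A correction changes $H_1$ by at most $\alpha(\varphi_1(s)-\varphi_1(W(s')))$. This is nonpositive for $s\le v$ and equals $\alpha(s-W(s'))$ for $s>v$. This gives (7). □

### 6.3 Upper Bound on the Sum of Q-values

Inequality (7) alone gives only $M=O(K^2)$, since a correction may be a long fall. We show that a long correction usually passes over states whose values are high and can never come down. Counting these values absorbs most of the right-hand side of (7).

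**Lemma 6.** *With probability at least $1-e^{-K}$, we have $M\le CK\ln K$ at all times before a state above $m$ is reached.*

*Proof.* Call a correction $x\to y$ with $x>v$ *large* if $W(y)\le x-2$, and write $\bar y=\max\{y,v\}$. There are at most $K$ corrections with $x>v$, so (7) gives
$$M\le3K+\alpha\sum_{\text{large}}(x-\bar y).\tag{9}$$

The *defect* of a large correction is the least integer $w\ge1$ such that, just before the move,
$$\text{every }z\text{ with }\bar y+w\le z<x-w\text{ is learned and has }V(z)\ge x-w.\tag{10}$$
Once (10) holds, it holds forever. Indeed, such a state $z$ can only rise, and every state above it has value at least $x-w$. Let $\Sigma$ be the sum of the defects of all large corrections.

*Step 1: $M\le C(K+\Sigma)$.* Put $\theta=(1+\alpha)/2$. The sum in (9) counts pairs consisting of a large correction $x\to y$ and a state $z\in[\bar y,x)$. Different corrections have different $x$. So for each $z$, at most $U(z)/\theta$ pairs satisfy $\theta(x-z)\le U(z)$. This accounts for at most $M/\theta$ pairs.

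Consider any other pair, and let $w$ be the defect of its correction. Either $z<\bar y+w$, or $V(z)\ge x-w$ by (10) and $V(z)\ge z$. In the second case $x-z-w\le U(z)<\theta(x-z)$, so $x-z<w/(1-\theta)$. Each correction thus belongs to at most $w+w/(1-\theta)$ such pairs.

We obtain $M\le3K+(\alpha/\theta)M+C\Sigma$. Since $\alpha<\theta$, the claim follows.

*Step 2: a large defect is much less likely than a steep move.* Condition on the past, with the algorithm in an unlearned state $x>v$. Let $\sigma$ be the probability that at least one of the next two moves is steep. We claim that, for every integer $w\ge1$,
$$\Pr[\text{the next move is a large correction of defect}>w]\le5\cdot2^{-w}\sigma.\tag{11}$$

Let $z$ be the largest state in $(v,x-w)$ that is unlearned or has $V(z)<x-w$. It is determined by the past. The event in (11) requires that $z$ exists and that the move ends at some $y\le z-w$ with $W(y)\le x-2$.

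*Case 1: $V(z)<x-w$.* The move $x\to z$ is steep. Lemma 2(a) gives $\sum_{y\le z-w}P^{x,y}\le2^{1-w}P^{x,z}$, and (11) follows.

*Case 2: $V(z)\ge x-w$.* Then $z$ is unlearned and $U(z)>0$, so $z$ is wrong. For every $y$ as above, the two moves $x\to z\to y$ are allowed. The first changes neither $W(z)$ nor $W(y)$, and $W(x)-W(y)\ge2$. So one of the two moves is steep.

Both moves have length at least $w$. By Lemma 2(c), the probability of this path is at least $\frac15\binom{2w}w\ge2^w/5$ times the probability of the move $x\to y$. Different $y$ give disjoint events, and summing over $y$ gives (11).

*Step 3: the sum of the defects.* By Lemma 5, from any stopping time on, the expected sum of $\sigma$ over all later moves is at most $2D$. Let $w_k$ be the defect of the $k$-th large correction, or 0 if there is none. Conditioned on the past up to the preceding large correction, (11) gives $\Pr[w_k>w]\le10D\,2^{-w}$. Consequently $E[2^{w_k/2}]\le40D$ under the same conditioning.

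There are at most $K$ large corrections, so $E[2^{\Sigma/2}]\le(40D)^K$. By Markov's inequality, $\Sigma\le CK\ln K$ with probability at least $1-e^{-K}$. Step 1 completes the proof. □

### 6.4 Length of a Phase

**Lemma 7.** *For all $m<N$ and $t\ge16$,*
$$\Pr[J_m\ge t]\le C\exp\big(-c\ln^2t/(\ln\ln t)^3\big).$$

*Proof.* Let $K$ be a large integer, and apply Lemmas 5 and 6 with $2K$ in place of $K$. Let $D=O(K^3)$ and $M_0=O(K\ln K)$ be the resulting bounds. Put $L=4+\lceil\sqrt{2M_0}\,\rceil$, so that $L\le K$.

Consider a move of phase $m$ that starts at a state $s>m-K$ while $M\le M_0$.

- If $L\le N/2$, call it a *trial* if it is a rise with $s\le N/2$ or a fall with $s>N/2$.
- If $L>N/2$, call it a trial if it is a rise.

A trial *succeeds* if it is steep or ends the phase. We show that, given the past and the direction of the move, a trial succeeds with probability at least $\lambda=\frac14(2L)^{-2L}$.

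If $L>N/2$, the rise ends at $N$ with probability at least $N^{-N}\ge\lambda$.

If $L\le N/2$, the $L$ states next to $s$ in the direction of the move exist, and they lie above $m-2K$. By Lemma 2(b), each is reached with probability at least $\lambda$. Suppose that none of them gives a success. Then all are at most $m$, and their values $V$ differ from $V(s)$ by less than 1. Let $a$ be the largest of these states and $s$. All $L+1$ values then exceed $a-2$, so
$$M>\sum_{j=0}^L(j-2)=\frac{(L+1)(L-4)}2\ge M_0.$$
This is a contradiction.

At most $D+1$ trials can succeed. By a Chernoff bound, the probability that there are more than $n=\lceil8(D+K+1)/\lambda\rceil$ trials is at most $e^{-K}$.

Now suppose that $B_m<K$ and that $M\le M_0$ throughout the phase. Any $2K$ consecutive moves inside $(m-K,m]$ contain a fall directly followed by a rise, and at least one of these two moves is a trial. With Lemmas 4 and 6, we get
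$$\Pr[J_m>2K(n+1)]\le Ce^{-cK}.$$
Here $\ln(2K(n+1))\le C\sqrt K(\ln K)^{3/2}$. Choosing $K=\lfloor c\ln^2t/(\ln\ln t)^3\rfloor$ with a small $c$ proves the lemma for large $t$. Bounded $t$ is covered by increasing $C$. □

By Lemmas 4 and 7, every fixed moment of $B_m$ and of $J_m$ is bounded, uniformly in $m$ and $N$.

## 7 Bounds on the Running Time

Given the sequence of moves, let $F_m$ be the expected number of false queries in phase $m$. Let $G_m$ be the expected number of its other iterations. A wrong state in the phase is at least $\max\{1,m-B_m\}\ge m/(B_m+1)$. By (2),
$$F_0=0,\qquad F_m\le4J_m(B_m+1)\frac Nm\quad(m\ge1),\qquad G_m\le8J_m\frac N{N-m}.\tag{12}$$

### 7.1 Tail of the Running Time

**Theorem 1.** *Let $\gamma=1$ and fix $\alpha\in(0,1)$. There are $c,C>0$ such that, for all sufficiently large $N$,*
$$\Pr[T\ge t]\ge\exp\Big(-C\frac{\ln^2t}{\ln\ln t}\Big)\qquad\text{for }16\le t\le\exp(cN\ln N),$$
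$$\Pr[T\ge t]\le\exp\Big(-c\frac{\ln^2t}{(\ln\ln t)^3}\Big)\qquad\text{for }t\ge N^2.$$

*Proof.* For the lower bound, take the least $L\ge4$ with $L!/2\ge t$. Then $L=O(\ln t/\ln\ln t)$, and $(A+2)L\le N/2-1$ if $c$ is small. The state $\lceil N/4\rceil$ is a record with probability at least $1/2$. Applying Lemma 3 there gives $\Pr[T\ge t]\ge\frac12\exp(-CL^2\ln L)$, as required.

For the upper bound, condition on the sequence of moves. Then $T$ is a sum of independent geometric variables, each with mean at most $g=4N$. By (12), their total mean $\tau$ is at most $CYN\ln N$, where $Y=\max_mJ_m(B_m+1)$.

Define $\beta$ by $e^{-\beta}=1-1/(2g)$. A geometric variable $X$ with mean $\mu\le g$ satisfies $E[e^{\beta X}]=(1-\mu/(2g))^{-1}\le e^{\mu/g}$. Hence
$$\Pr[T\ge t\mid\text{moves}]\le\exp\big(\tau/g-t/(2g)\big).$$
If $t\ge N^2$ and $Y<t^{1/3}$, then $\tau\le t/4$, and this probability is at most $\exp(-\sqrt t/16)$.

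By Lemmas 4 and 7 and a union bound over $m$,
$$\Pr[Y\ge t^{1/3}]\le CN\exp\big(-c\ln^2t/(\ln\ln t)^3\big).$$
The factor $CN\le C\sqrt t$ is absorbed by decreasing $c$. □

For $\gamma<1/(N-1)$, the learning lemma of [1] allows at most one fall from each state, and hence at most $(N+1)^2$ moves. Every iteration is a move with probability at least $1/(4N)$. A Chernoff bound gives $\Pr[T\ge t]\le\exp(-ct/N)$ for $t\ge CN^3$.

For example, the probability of needing $N^4$ iterations is $e^{-\Omega(N^3)}$ for such $\gamma$. For $\gamma=1$ it is at least $N^{-O(\ln N/\ln\ln N)}$.

### 7.2 Number of False Queries

**Theorem 2.** *Let $\gamma=1$ and fix $\alpha\in(0,1)$. The expected number of false queries is $\Theta(N)$. With probability $1-o(1)$, the largest number of falls from a single state lies between*
$$\exp\big(c\sqrt{\ln N\,\ln\ln N}\big)\quad\text{and}\quad\exp\big(C\sqrt{\ln N}\,(\ln\ln N)^{3/2}\big).$$

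*Proof.* We have $F_m=0$ unless the first move of phase $m$ is a fall. That move starts in a neutral state, so it is a fall with probability at most $4m/N$. By (12) and the Cauchy–Schwarz inequality, $E[F_m]\le C\sqrt{N/m}$. Summing over $m$ gives $O(N)$.

For the lower bound, use Lemma 3 with $L=4$. There are $\Omega(N)$ admissible values of $b$ with disjoint intervals $I$. Each of them is a record with probability at least $1/2$. It then produces a false query in its interval with constant probability. Linearity of expectation gives $\Omega(N)$.

We turn to the falls from a single state. By Lemmas 4 and 7, with probability $1-o(1)$ all phases satisfy $B_m\le C\ln N$ and $J_m\le\exp(C\sqrt{\ln N}(\ln\ln N)^{3/2})$. Every state is then left in only $O(\ln N)$ phases, which gives the upper bound.

For the lower bound, take $L=\lfloor c\sqrt{\ln N/\ln\ln N}\rfloor$. Choose $c$ so small that the probability in Lemma 3 is at least $N^{-1/4}$. Start an attempt to build the trap at the first record that is at least $N/4$. The attempt fails at the first move that deviates from the description in Lemma 3. After a failure, start a new attempt at the next record.

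By (4), with probability $1-o(1)$ no two consecutive records differ by more than $\ln^2N$. Consecutive attempts then start $O(\ln^2N)$ states apart. So, unless one of them succeeds, at least $\sqrt N$ attempts start at admissible states. The probability that this many all fail is at most $(1-N^{-1/4})^{\sqrt N}=o(1)$.

In a successful attempt, one of the $L$ wrong states is left by $\Omega(L!/L^2)$ falls. This is the claimed lower bound. □

### 7.3 Expected Running Time

**Theorem 3.** *Let $\gamma=1$ and fix $\alpha\in(0,1)$. Then*
$$E[T]=\frac{2e-1}{e-1}\,eN\ln N+O(N).$$

*Proof.* By Theorem 2 and (12), the false queries and the phases with $m<N/2$ contribute $O(N)$. Fix $m\ge N/2$, and put $d=N-m$ and $\varepsilon=d/N$.

Let $\ell$ be distributed as the length of a fall from $m$, independently of the past. We use it as the length of the first move of phase $m$ if that move is a fall. Call the phase *regular* if

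- $m$ is a record and the first move is a fall,
- the states $m-\ell,\dots,m-1$ are records, and
- all remaining moves are rises of length one.

The first condition fails with probability $O(\varepsilon)$. The state $m-j$ matters only if $\ell\ge j$. It is a non-record, or the origin of a rise of length at least two, with probability $O((d+j)/N)$ by (4). By (3), the phase is therefore irregular with probability at most
$$C\sum_{j\ge0}\frac{d+j}{j!\,N}=O(\varepsilon).$$
By (12) and the Cauchy–Schwarz inequality, the irregular case contributes $O(\varepsilon^{-1/2})$ to $E[G_m]$.

Consider a learned state $N-k$. A rise either flips one zero-bit and nothing else, or flips at least two zero-bits. Its probability is thus $\frac k{eN}(1+O(k/N))$, and at least $\frac k{eN}$. The mean waiting time is $eN/k+O(1)$. In a regular phase this gives
$$G_m=O(1)+\sum_{j=0}^{\ell}\Big(\frac{eN}{d+j}+O(1)\Big)=(\ell+1)\frac{eN}d+O\Big(\ell+\frac{\ell^2N}{d^2}\Big).$$

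It remains to compute $E[\ell]$. In a mutation of a string with $m$ ones, the number of flipped one-bits has law $\mathrm{Bin}(m,1/N)$. Independently, no zero-bit is flipped with probability at least $1-\varepsilon$. Hence the positive part of the decrease in OneMax has mean $1+O(\varepsilon)$, and it is nonzero with probability $1-1/e+O(\varepsilon)$. Therefore $E[\ell]=\frac e{e-1}+O(\varepsilon)$.

Restricting the expectation of $\ell+1$ to regular phases changes it by $O(\sqrt\varepsilon)$, again by the Cauchy–Schwarz inequality. Altogether,
$$E[G_m]=\Big(1+\frac e{e-1}\Big)\frac{eN}d+O\Big(\sqrt{\frac Nd}+\frac N{d^2}\Big).$$
Summing over $1\le d\le N/2$ proves the theorem. □

## 8 Comparison with Experiments

Table 1 of [1] reports average running times for $\gamma=1$ of $39.25N$ at $N=10^3$ and $86.48N$ at $N=10^6$. Between these sizes, $T/N$ grows by about $6.84$ per unit of $\ln N$. Theorem 3 gives the limiting slope $e(2e-1)/(e-1)\approx7.02$.

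The linear growth of the false queries in that table agrees with Theorem 2. The tail in Theorem 1 concerns events too rare to appear in the 100 runs made for each size.

## 9 Conclusion

We analysed the algorithm of [1] with $\gamma=1$ and a fixed learning rate in $(0,1)$. The self-healing suggested there does take place. In expectation there are $\Theta(N)$ false queries, and the running time has leading term about $2.58eN\ln N$.

The influence of the discount factor is nevertheless not negligible for the distribution of the running time. A typical run contains a state that is left in the wrong direction a superpolylogarithmic number of times. For $N^2\le t\le\exp(cN\ln N)$, the tail is $\exp(-(\ln t)^{2-o(1)})$, so no exponential tail bound on a polynomial time scale is possible.

The exponents in the two bounds of Theorem 1 differ by a factor of order $(\ln\ln t)^2$, and closing this gap remains open. Our proofs use $\gamma=1$ exactly and do not describe how the tail changes as $\gamma$ approaches one.
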